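# Distances between the generic factorization classes of polynomial matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complex $m\times n$ polynomial matrices of degree at most $d$ and normal rank at most $r<\min\{m,n\}$ fall into $rd+1$ closed classes, indexed by the sum $a$ of the row degrees of the right factor in a generic factorization $L(\lambda)R(\lambda)$. We determine how far apart these classes are in the Frobenius norm. Every matrix of norm one in class $a$ is within $\sqrt{(a-b)/(a+r)}$ of each class $b<a$, and the case $b>a$ follows by transposition. The bound is attained if $n\ge a+r$, and it is sharp up to a factor $\sqrt3$ if $n\ge 2r$. It comes from a monotonicity law for the best approximations of an arbitrary polynomial matrix in the different classes. As a consequence, $q$ classes chosen in advance always capture at least a fraction $1-2/(q+1)$ of the squared norm captured by the best approximation of rank at most $r$. The order $1/q$ of this loss is optimal if $m,n\ge 2r$ and $q\le (rd+1)/2$. For large enough $m,n$, the exact distance formula extends to target classes of larger rank and, for pencils, to all ranks. It can fail for smaller ranks when $d=2$. Nevertheless, every matrix of rank at most $r$ and degree at most $d$ has an approximation of rank at most $s<r$ and degree at most $d$ that captures a fraction $s/(16r)$ of its squared norm.

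**Keywords:** polynomial matrix, factorization, normal rank, low rank approximation, Hausdorff distance

**AMS subject classifications:** 15A22, 15A23, 15A54, 65F55

## 1. Introduction

The constant $m\times n$ matrices of rank at most $r$ are the products of an $m\times r$ matrix and an $r\times n$ matrix, so a single parametrization describes all of them. For polynomial matrices of degree at most $d$, one must also decide how the degree is shared between the factors. Dmytryshyn, Dopico and Van Dooren [7] showed that, up to closure, only one number matters: the sum $a\in\{0,\dots,rd\}$ of the row degrees of $R(\lambda)$ in $L(\lambda)R(\lambda)$. We write $\mathcal X_{r,a}$ for the corresponding closed set and call it a *class*.

Redistributing the degrees more evenly, with $a$ fixed, requires only an arbitrarily small perturbation [7, Thm. 4.5]. In this paper we ask how large a perturbation is needed to change $a$. In other words, *how far apart are the $rd+1$ classes?* The question has a practical side. The recent method of Das, Dmytryshyn, Dopico and Gulliksson [3] for low rank approximation solves one optimization problem for each class, and one would like to know what is lost by skipping most of them. Deleting coefficients of the factors gives no answer, since the factors can be arbitrarily large compared with their product [7, Ex. 4.6].

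The answer depends on the numbers of coefficient vectors stored in the two factors,
$$u=a+r,\qquad v=rd-a+r .$$
Let $u',v'$ be these numbers for a second class $\mathcal X_{s,b}$. We prove that, if $s\ge r$ or $d=1$, then
$$\max_{P\in\mathcal X_{r,a},\ \|P\|=1}\operatorname{dist}(P,\mathcal X_{s,b})^2\ \le\ 1-\min\Big\{1,\frac{u'}{u},\frac{v'}{v}\Big\},\tag{1}$$
with equality when $n\ge u$ and $m\ge v$ (Theorems 3.6 and 5.1). For $s=r$, the bound is sharp up to a factor $3$ as soon as $m,n\ge2r$, however large $d$ is (Theorem 3.8).

Behind (1) there is a statement about every polynomial matrix $P$, of any rank. Let $e_{r,a}(P)=\|P\|^2-\operatorname{dist}(P,\mathcal X_{r,a})^2$ be the part of the squared norm captured by class $a$. Then $e_{r,a}(P)/u$ is nonincreasing in $a$, and $e_{r,a}(P)/v$ is nondecreasing in $a$ (Theorem 3.2). It follows that the middle class alone captures at least half of what the best class captures, and that $\lceil 2/\varepsilon\rceil$ classes suffice for a fraction $1-\varepsilon$, independently of $d,r,m,n$ (Theorem 4.2). For $s<r$ and $d=2$, inequality (1) can fail. For smaller ranks we prove a weaker bound, valid in every degree, in which the captured fraction is optimal up to a factor $16$ (Theorem 5.3).

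Earlier work on these classes is qualitative. De Terán, Dopico and Landsberg [5] described them for pencils, and Dmytryshyn and Dopico [6] described them through generic eigenstructures and proved that none contains another of the same rank. The literature on nearness problems, for instance [1, 3, 12, 14], treats the distance from one given matrix to the matrices of low rank. We know of no previous estimate of the distances between the classes.

Several of our tools have known antecedents. The cost of imposing one zero is the quantity minimized by Eising [11] for controllability and by Karmarkar and Lakshman [13] for approximate common divisors. We average it with leverage scores, in the spirit of volume sampling [4]. Lower bounds from singular values of Sylvester matrices are standard [1, 2].

Section 2 fixes the notation. Section 3 computes the distances to classes of equal or larger rank, and Section 4 applies them to low rank approximation. Section 5 deals with classes of smaller rank. Section 6 lists some open problems.

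## 2. Preliminaries

We denote by $\mathbb C[\lambda]^{m\times n}_d$ the space of $m\times n$ polynomial matrices of degree at most $d$, and by $\mathbb C[\lambda]^{m\times n}_{d,r}$ the subset of those with normal rank at most $r$. Throughout, $d\ge1$ and $1\le r,s<\min\{m,n\}$. The $i$th row and the $j$th column of $P$ are $P_{i*}$ and $P_{*j}$. Block diagonal matrices are padded with zero rows and columns to size $m\times n$.

For $P=\sum_tP_t\lambda^t$ we put $\|P\|^2=\sum_t\|P_t\|_F^2$, and $\langle\cdot,\cdot\rangle$ is the associated inner product. By Parseval's identity,
$$\|P\|^2=\frac1{2\pi}\int_0^{2\pi}\|P(e^{\mathrm i\omega})\|_F^2\,d\omega=\frac1{d+1}\sum_{z^{d+1}=1}\|P(z)\|_F^2,\tag{2}$$
where the second equality requires $\deg P\le d$.

### 2.1. Factorization classes

**Definition 2.1.** Let $0\le a\le rd$. An *$(r,a)$-pair* $(L,\rho)$ consists of integers $0\le\rho_1,\dots,\rho_r\le d$ with sum $a$ and a matrix $L\in\mathbb C[\lambda]^{m\times r}$ with $\deg L_{*i}\le d-\rho_i$. Its space is
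$$H(L,\rho)=\{Lx:\ x\in\mathbb C[\lambda]^r,\ \deg x_i\le\rho_i\}\subseteq\mathbb C[\lambda]^{m\times1}_d .$$
The class $\mathcal X_{r,a}\subseteq\mathbb C[\lambda]^{m\times n}_d$ is the closure of the set of matrices whose columns all lie in the space of some $(r,a)$-pair. These matrices are the products $LR$ with $\deg R_{i*}\le\rho_i$.

Requiring equalities in the degree bounds gives the set $\mathcal A^{m\times n}_{d,r,a}$ of [7]. Perturbing the leading coefficients of the factors shows that its closure is $\mathcal X_{r,a}$. Hence the following result applies.

**Theorem 2.2** ([7, Thms. 4.3 and 4.17]). *We have $\mathbb C[\lambda]^{m\times n}_{d,r}=\bigcup_{a=0}^{rd}\mathcal X_{r,a}$. Moreover, $\mathcal X_{r,a}$ is the closure of the set $\mathcal C^{m\times n}_{d,r,a}$ of [7, Def. 4.12], over which the method of [3] optimizes.*

We call $(u,v)=(a+r,\,rd-a+r)$ the *counts* of $\mathcal X_{r,a}$. Two integers are the counts of a class of rank $r$ if and only if $u,v\ge r$ and $u+v=r(d+2)$. Transposition replaces $a$ by $rd-a$, and so exchanges $u$ and $v$.

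**Definition 2.3.** Let $\mathcal X_{r,a}$ and $\mathcal X_{s,b}$ have counts $(u,v)$ and $(u',v')$. We define
$$e_{r,a}(P)=\|P\|^2-\operatorname{dist}(P,\mathcal X_{r,a})^2,\qquad \kappa=\min\{1,\,u'/u,\,v'/v\},$$
$$\delta(r,a;s,b)=\max\{\operatorname{dist}(P,\mathcal X_{s,b}):\ P\in\mathcal X_{r,a},\ \|P\|=1\}.$$

Let $\Pi_H$ denote the orthogonal projection onto $H$, applied to each column of a matrix. By Pythagoras' theorem,
$$e_{r,a}(P)=\sup\{\|\Pi_{H(L,\rho)}P\|^2:\ (L,\rho)\text{ is an }(r,a)\text{-pair}\}.\tag{3}$$

### 2.2. Two classical results

**Theorem 2.4** (Eckart–Young [10]). *The squared Frobenius distance from a constant matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$ to the matrices of rank at most $k$ is $\sum_{i>k}\sigma_i^2$.*

**Theorem 2.5** (Matrix Fejér–Riesz theorem, see [9]). *A matrix trigonometric polynomial that is positive definite on the unit circle equals $M(z)^*M(z)$ there, for some square polynomial matrix $M$ that is nonsingular on the closed unit disc.*

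## 3. Distances to classes of equal or larger rank

We first show that one interpolation condition lowers the index $a$ by one. We then show that such a condition can always be imposed at small cost.

**Lemma 3.1.** *Let $(L,\rho)$ be an $(r,a)$-pair with $a\ge1$, let $z\in\mathbb C$, and let $0\ne w\in\mathbb C^{1\times r}$. Then there is an $(r,a-1)$-pair $(L',\rho')$ such that*
$$\{Lx:\ \deg x_i\le\rho_i,\ w\,x(z)=0\}\subseteq H(L',\rho').$$

*Proof.* Among the indices with $w_j\neq0$, choose one with $\rho_j$ largest, and scale $w$ so that $w_j=1$. Then
$$Lx=\sum_{i\ne j}(L_{*i}-w_iL_{*j})\,x_i+L_{*j}\,(wx).$$
If $w_i\ne0$, then $\rho_i\le\rho_j$. Therefore $\deg(L_{*i}-w_iL_{*j})\le d-\rho_i$ and $\deg(wx)\le\rho_j$. We take $L'_{*i}=L_{*i}-w_iL_{*j}$ and $\rho'_i=\rho_i$ for $i\ne j$, except as specified below.

If $\rho_j\ge1$, then $wx=(\lambda-z)y$ with $\deg y\le\rho_j-1$. We take $L'_{*j}=(\lambda-z)L_{*j}$ and $\rho'_j=\rho_j-1$.

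If $\rho_j=0$, then $wx=0$ and the last term disappears. Since $a\ge1$, some $\rho_k$ is positive, and $w_k=0$ by the choice of $j$. Write
$$L_{*k}x_k=L_{*k}\,x_k(0)+(\lambda L_{*k})\,y,\qquad \deg y\le\rho_k-1.\tag{4}$$
We take $L'_{*j}=L_{*k}$ with $\rho'_j=0$, and $L'_{*k}=\lambda L_{*k}$ with $\rho'_k=\rho_k-1$. ∎

**Theorem 3.2** (Monotonicity law). *For every $P\in\mathbb C[\lambda]^{m\times n}_d$ and $0\le a\le rd$,*

- *(i) $e_{r,a}(P)/(a+r)$ is nonincreasing in $a$;*
- *(ii) $e_{r,a}(P)/(rd-a+r)$ is nondecreasing in $a$.*

*Proof.* Item (ii) is item (i) for $P^T$. To prove (i), let $(L,\rho)$ be an $(r,a)$-pair with $a\ge1$. Put $H=H(L,\rho)$, $Q=\Pi_HP$ and $u=a+r$. By (3), it suffices to find an $(r,a-1)$-pair whose space $H'$ satisfies
$$\|\Pi_{H'}P\|^2\ge(1-1/u)\,\|Q\|^2.\tag{5}$$

The vectors $x$ with $\deg x_i\le\rho_i$ form a space of dimension $u$. If $\dim H<u$, then $Lx^0=0$ for some nonzero $x^0$ in that space. Choose $z,w$ with $w\,x^0(z)\neq0$. Adding a multiple of $x^0$ to any $x$, we can arrange $w\,x(z)=0$ without changing $Lx$. So Lemma 3.1 gives $H'\supseteq H$, and (5) holds.

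Suppose now that $\dim H=u$. For $1\le i\le m$ and $z^{d+1}=1$, define $k_{i,z}\in H$ by
$$\langle f,k_{i,z}\rangle=f_i(z)/\sqrt{d+1}\qquad(f\in H).$$
By (2), $\sum_{i,z}|\langle f,k_{i,z}\rangle|^2=\|f\|^2$ for all $f\in H$. Summing this identity over an orthonormal basis of $H$, and then over the columns of $Q$, gives
$$\sum_{i,z}\|k_{i,z}\|^2=u,\qquad\sum_{i,z}\sum_{j=1}^n|\langle Q_{*j},k_{i,z}\rangle|^2=\|Q\|^2 .$$
Consequently, some nonzero $k=k_{i,z}$ satisfies
$$\frac{\sum_j|\langle Q_{*j},k\rangle|^2}{\|k\|^2}\le\frac{\|Q\|^2}{u}.\tag{6}$$
Let $H_0=H\cap k^\perp$. The left side of (6) equals $\|Q\|^2-\|\Pi_{H_0}P\|^2$. Moreover, $H_0$ consists of the vectors $Lx$ with $w\,x(z)=0$, where $w=L_{i*}(z)$, and $w\neq0$ because $k\ne0$. Lemma 3.1 gives $H'\supseteq H_0$, which proves (5). ∎

**Remark 3.3** (Computation). The proof is an algorithm. One step requires an orthonormal basis of $H$, a comparison of at most $m(d+1)$ ratios, and the column operations of Lemma 3.1. Thus any factorized approximation of $P$ in one class yields an approximation, with a guaranteed error, in every other class of the same rank.

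Next we record the inclusions between classes of different ranks. Inclusions of this kind also belong to the stratification theory of [8], but a direct proof is short.

**Lemma 3.4.** *If $u'\ge u$ and $v'\ge v$, then $\mathcal X_{r,a}\subseteq\mathcal X_{s,b}$.*

*Proof.* The hypotheses imply $s\ge r$, and the two classes coincide if $s=r$. If $s=r+1$, the hypotheses say that $-1\le b-a\le d+1$. For $0\le b-a\le d$, append a zero column to $L$ and put $\rho_{r+1}=b-a$. For $b=a-1$, some $\rho_k$ is positive, and we split the $k$th term in two as in (4). The case $b=a+d+1$ follows by transposition.

If $s>r+1$, choose integers $u'',v''$ with sum $(r+1)(d+2)$ such that
$$\max\{u,r+1\}\le u''\le u',\qquad\max\{v,r+1\}\le v''\le v'.$$
This is possible because the lower bounds add up to at most $u+v+2\le(r+1)(d+2)$, and the upper bounds add up to $s(d+2)$. These are the counts of a class of rank $r+1$, and induction on $s-r$ completes the proof. ∎

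For the lower bounds, let $S_h(P)$ be the matrix, in the monomial bases, of the map $x\mapsto Px$ on polynomial vectors of degree less than $h$.

**Lemma 3.5.** *If $Q\in\mathcal X_{s,b}$, then $\operatorname{rank}S_h(Q)\le b+sh$. For every $P\in\mathbb C[\lambda]^{m\times n}_d$,*
$$\operatorname{dist}(P,\mathcal X_{s,b})^2\ge\frac1h\sum_{i>b+sh}\sigma_i(S_h(P))^2 .$$

*Proof.* If $Q=LR$ with $\deg R_{i*}\le\rho_i$, then $Rx$ ranges in a space of dimension $\sum_i(\rho_i+h)=b+sh$. The rank bound passes to the closure. The second assertion follows from Theorem 2.4, since $\|S_h(P-Q)\|_F^2=h\|P-Q\|^2$. ∎

We can now prove the main result.

**Theorem 3.6.** *With the notation of Definition 2.3, write $\delta=\delta(r,a;s,b)$.*

- *(i) If $s\ge r$, then $e_{s,b}(P)\ge\kappa\,e_{r,a}(P)$ for every $P\in\mathbb C[\lambda]^{m\times n}_d$. In particular, $\delta^2\le1-\kappa$.*
- *(ii) For any $s$, we have $\delta^2\ge1-u'/u$ if $n\ge u$, and $\delta^2\ge1-v'/v$ if $m\ge v$.*
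- *(iii) If $s\ge r$, $n\ge u$ and $m\ge v$, then $\delta^2=1-\kappa$.*

*Proof.* Proof of item (i). If $\kappa=1$, use Lemma 3.4. Otherwise, after transposing if necessary, $u'<u$. Since $u'+v'\ge u+v$, we then have $\kappa=u'/u$. As $r\le s\le u'<u$, the class $\mathcal X_{r,u'-r}$ exists, and its counts are $u'$ and $r(d+2)-u'\le v'$. Lemma 3.4 and Theorem 3.2 give
$$e_{s,b}(P)\ge e_{r,u'-r}(P)\ge\frac{u'}{u}\,e_{r,a}(P).$$

Proof of item (ii). Choose $0\le\rho_i\le d$ with sum $a$, and let
$$P=\bigoplus_{i=1}^r\begin{bmatrix}1&\lambda&\cdots&\lambda^{\rho_i}\end{bmatrix}\in\mathcal X_{r,a}.$$
This matrix has $u$ nonzero columns, and they are orthonormal. Hence $\|P\|^2=u$, and Lemma 3.5 with $h=1$ gives $\operatorname{dist}(P,\mathcal X_{s,b})^2\ge u-u'$. The other bound follows by transposition.

Item (iii) combines (i) and (ii). ∎

**Corollary 3.7.** *Let $b<a$, $n\ge a+r$ and $m\ge rd-b+r$. The Hausdorff distance between the intersections of $\mathcal X_{r,a}$ and $\mathcal X_{r,b}$ with the closed unit ball is*
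$$\sqrt{\frac{a-b}{r+\min\{a,\ rd-b\}}}.$$

*Proof.* The classes are closed cones, so a point of a class nearest to $P$ has norm at most $\|P\|$. The Hausdorff distance is therefore the larger of $\delta(r,a;r,b)$ and $\delta(r,b;r,a)$. By Theorem 3.6(i)–(ii), their squares are $(a-b)/(a+r)$ and $(a-b)/(rd-b+r)$. ∎

Some condition on the size is needed for equality. Indeed, keeping the $r$ largest columns of $P$ shows that $\delta(r,a;r,0)^2\le1-r/n$, which is smaller than $a/(a+r)$ if $n<a+r$. However, the bound is nearly attained at sizes that do not depend on $d$. The next theorem also provides a single matrix that is far from the other classes on both sides.

**Theorem 3.8.** *Let $p\ge2$ be an integer and $\theta=(p-1)/(p+1)$.*

- *(i) If $n\ge pr$ and $b<a$, then $\ \theta\,\dfrac{a-b}{a+r}\le\delta(r,a;r,b)^2\le\dfrac{a-b}{a+r}$.*
- *(ii) If $m,n\ge pr$, then for each $a$ there is a nonzero $P\in\mathcal X_{r,a}$ such that, for all $b$,*
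$$\frac{\operatorname{dist}(P,\mathcal X_{r,b})^2}{\|P\|^2}\ge\theta\max\Big\{\frac{a-b}{a+2r},\ \frac{b-a}{rd-a+2r}\Big\}.$$

*Proof.* Choose $\rho_i\in\{\lfloor a/r\rfloor,\lceil a/r\rceil\}$ with sum $a$. Let $h$ be the least positive integer with $h(p-1)\ge\lceil a/r\rceil$, so that $r(h-1)\le a/(p-1)$. Let $y_i$ be the row whose entries are the monomials $\lambda^{jh}$ with $0\le jh<\rho_i$, followed by $\lambda^{\rho_i}$. Its length $p_i=\lceil\rho_i/h\rceil+1=\|y_i\|^2$ satisfies
$$p_i\le p,\qquad hp_i\le\rho_i+1+2(h-1).\tag{7}$$
The columns of $S_h(y_i)$ are coordinate vectors. Since consecutive exponents in $y_i$ differ by at most $h$, the coordinate vector of each of $1,\lambda,\dots,\lambda^{\rho_i+h-1}$ occurs among them. Hence $S_h(y_i)$ has $\rho_i+h$ singular values that are at least $1$.

Proof of item (i). The upper bound is Theorem 3.6(i). For $P=\bigoplus_iy_i\in\mathcal X_{r,a}$, the matrix $S_h(P)$ has $a+rh$ singular values that are at least $1$. Lemma 3.5 gives $\operatorname{dist}(P,\mathcal X_{r,b})^2\ge(a-b)/h$, while (7) gives
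$$h\|P\|^2\le a+r+\frac{2a}{p-1}\le\frac{a+r}{\theta}.$$

Proof of item (ii). Apply the same construction to the degrees $d-\rho_i$, and transpose, to get columns $\tilde y_i$. Put
$$P=\bigoplus_{i=1}^r\frac{\tilde y_i\,y_i}{\|\tilde y_i\|\,\|y_i\|}\in\mathcal X_{r,a},\qquad\|P\|^2=r.$$
The entries of $\tilde y_i$ are monomials, so multiplication by $\tilde y_i/\|\tilde y_i\|$ is an isometry on scalar polynomials. Thus $S_h(P)$ has $a+rh$ singular values whose squares are at least $1/\max_ip_i$. Lemma 3.5 gives $\operatorname{dist}(P,\mathcal X_{r,b})^2\ge(a-b)/(h\max_ip_i)$, and (7) gives
$$rh\max_ip_i\le a+2r+\frac{2a}{p-1}\le\frac{a+2r}{\theta}.$$
This proves the first bound. The same argument for $P^T$ proves the second. ∎

**Remark 3.9** (Other norms). Let $\mu$ be a positive measure on $\mathbb C$ such that $\big(\int\|P(z)\|_F^2\,d\mu(z)\big)^{1/2}$ is a norm on $\mathbb C[\lambda]_d^{m\times n}$. Examples are the Legendre and Chebyshev $L^2$ norms on $[-1,1]$. Theorems 3.2 and 3.6 hold unchanged for such a norm. In the proof of Theorem 3.2, the sum over $z$ becomes an integral. In the proof of Theorem 3.6(ii), the monomials are replaced by the orthonormal polynomials of $\mu$, and $S_1$ is written in that basis. So, for $s\ge r$, $n\ge u$ and $m\ge v$, the distances do not depend on $\mu$.

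**Remark 3.10** (Real factors). For the Frobenius norm, complex factors are needed. Take $d=2$, $r=1$, $a=2$ and $P=\operatorname{diag}(1+\lambda^2,0)$. If $Q$ is the product of a real column and a real row of degree at most one, its $(1,1)$ entry has degree less than two or has a real root $z$.In the first case $\|P-Q\|^2\ge1$. In the second, Cauchy–Schwarz gives $\|P-Q\|^2\ge(1+z^2)^2/(1+z^2+z^4)\ge1$. Thus $\|P-Q\|^2\ge\|P\|^2/2$, whereas Theorem 3.6 gives the bound $\|P\|^2/3$ with complex factors.

## 4. Low rank approximation with few classes

By Theorem 2.2, the best approximation of $P$ in $\mathbb C[\lambda]^{m\times n}_{d,r}$ captures $\max_ae_{r,a}(P)$. We study the loss incurred when only $q$ of the classes are searched.

**Definition 4.1.** Let $\varepsilon_q$ be the least $\varepsilon\ge0$ for which there is a set $B\subseteq\{0,\dots,rd\}$ with at most $q$ elements such that
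$$\max_{b\in B}e_{r,b}(P)\ge(1-\varepsilon)\max_{0\le a\le rd}e_{r,a}(P)\qquad\text{for all }P\in\mathbb C[\lambda]^{m\times n}_d .$$

For such a set, the best squared error obtained from the classes in $B$ exceeds the optimal one by at most $\varepsilon\|P\|^2$. Clearly $\varepsilon_q=0$ for $q>rd$.

**Theorem 4.2.** *Let $1\le q\le rd$.*

- *(i) We have $\varepsilon_q\le\dfrac1{q+1}+\dfrac1{r(d+2)}<\dfrac2{q+1}$. Moreover, $B=\{\lfloor rd/2\rfloor\}$ gives $\varepsilon_1\le\frac12$.*
- *(ii) If $m,n\ge pr$ for an integer $p\ge2$, then*
$$\varepsilon_q\ge\frac{p-1}{p+1}\cdot\frac{rd+1-q}{rd+1-q+qr(d+4)}.$$

*In particular, $\varepsilon_q\ge1/(33q)$ if $m,n\ge2r$ and $q\le(rd+1)/2$. For fixed $q$, we have $\varepsilon_q\to1/(q+1)$ as $d$ and $\min\{m,n\}/r$ tend to infinity.*

*Proof.* Proof of item (i). Put $N=r(d+2)$, $g=\lfloor rd/q\rfloor+1$ and $\gamma=(N-1)/(N+g-1)$. Split $\{0,\dots,rd\}$ into $q$ intervals with at most $g$ elements each. For one such interval $[a_0,a_1]$, consider the inequalities
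$$b+r\ge\gamma(a_1+r),\qquad rd-b+r\ge\gamma(rd-a_0+r).$$
Their real solutions $b$ form a closed interval of length $N-\gamma(N+a_1-a_0)\ge1$, which contains an integer. Replacing this integer by the nearest point of $[a_0,a_1]$ preserves both inequalities, because $\gamma\le1$.

By Theorem 3.6(i), the resulting $b$ satisfies $e_{r,b}(P)\ge\gamma\,e_{r,a}(P)$ for all $P$ and all $a\in[a_0,a_1]$. Since $g-1\le N/q$,
$$\varepsilon_q\le1-\gamma=\frac{g-1}{N+g-1}+\frac1{N+g-1}\le\frac1{q+1}+\frac1N ,$$
and $N>q+1$. For $b=\lfloor rd/2\rfloor$, both counts are at least $r(d+1)/2$, while all counts in rank $r$ are at most $r(d+1)$. This gives $\varepsilon_1\le1/2$.

Proof of item (ii). Let $B$ attain $\varepsilon_q$, and put $\eta=\varepsilon_q(p+1)/(p-1)$. We may assume $\eta<1$. Apply Definition 4.1 to the matrices in Theorem 3.8(ii). For each $a$ we get some $b\in B$ with
$$a-b\le\eta(a+2r),\qquad b-a\le\eta(rd-a+2r).$$
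Equivalently, $b-\eta r(d+2)\le(1-\eta)a\le b+2\eta r$. For fixed $b$, at most $1+\eta r(d+4)/(1-\eta)$ integers $a$ satisfy this. Hence
$$\frac{\eta}{1-\eta}\ge\frac{rd+1-q}{qr(d+4)},$$
which is the stated bound.

If $q\le(rd+1)/2$, the last fraction is at least $1/(10q)$, so $\eta\ge1/(11q)$. Taking $p=2$ gives $\varepsilon_q\ge1/(33q)$. The limit follows from (i) and (ii). ∎

If a larger rank is allowed, a few classes suffice with no loss at all.

**Corollary 4.3.** *If $s>r$, then $\mathbb C[\lambda]^{m\times n}_{d,r}$ is contained in the union of at most $\lceil r/(s-r)\rceil$ classes of rank $s$.*

*Proof.* Split $\{0,\dots,rd\}$ into at most $\lceil r/(s-r)\rceil$ intervals $[a_0,a_1]$ with at most $(s-r)(d+2)$ elements each. For each of them,
$$\max\{a_1+r,\,s\}+\max\{rd-a_0+r,\,s\}\le s(d+2).$$
So some class of rank $s$ has $u'\ge a_1+r$ and $v'\ge rd-a_0+r$. By Lemma 3.4, it contains $\mathcal X_{r,a}$ for all $a\in[a_0,a_1]$. ∎

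Theorem 3.2 does not make the sequence $e_{r,a}(P)$ unimodal. In fact, for $r=1$ and large enough $m,n$, the set of best classes can be arbitrary.

**Example 4.4.** Let $c_k=[1,\lambda,\dots,\lambda^k]^T/\sqrt{k+1}$, let $\emptyset\neq A\subseteq\{0,\dots,d\}$, and put
$$P=\bigoplus_{a\in A}c_{d-a}\,c_a^T .$$
We claim that $e_{1,b}(P)\le1$, with equality if and only if $b\in A$.

For $|z|=1$, we have $P(z)=U(z)V(z)$, where $U=\bigoplus c_{d-a}$ has orthonormal columns and $V=\bigoplus c_a^T$ has orthonormal rows. By (2) and Theorem 2.4, $e_{1,b}(P)\le1$. The diagonal blocks of $P$ give equality for $b\in A$.

Conversely, suppose that $Q\in\mathcal X_{1,b}$ gives equality. Then $Q(z)$ is a best rank one approximation of $P(z)$ for every $|z|=1$. Thus $Q(z)=U(z)\pi(z)V(z)$, with $\pi(z)$ an orthogonal projector of rank one.

The $(a,a')$ block of $Q$ contains nonzero multiples of $\pi_{aa'}(z)$ and of $z^{d-a+a'}\pi_{aa'}(z)$. Both must be polynomials of degree at most $d$, so $\pi_{aa'}=0$ for $a'>a$. Being Hermitian, $\pi(z)$ is diagonal, and by continuity it is constant. So $Q$ is a single block $c_{d-a}c_a^T$ with $a\in A$. Lemma 3.5 with $h=1$, applied to $Q$ and $Q^T$, gives $b\ge a$ and $d-b\ge d-a$. Hence $b\in A$. ∎

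## 5. Distances to classes of smaller rank

For pencils, the formula of Theorem 3.6 holds with no restriction on $s$.

**Theorem 5.1.** *If $d=1$, then $\delta(r,a;s,b)^2\le1-\kappa$ for all $r$ and $s$, with equality if $n\ge u$ and $m\ge v$.*

*Proof.* By Theorem 3.6, only the upper bound for $s<r$ remains. In this case $\kappa<1$. Put $c=r-a$ and $c'=s-b$, so that $(u,v)=(2a+c,\,a+2c)$ and $(u',v')=(2b+c',\,b+2c')$.

Say that a pencil has *shape* $(i,j)$ if it is a sum of two pencils, the first with coefficient columns in a subspace of dimension at most $i$, and the second with coefficient rows in a subspace of dimension at most $j$. Then $\mathcal X_{r,a}$ is the closure of the pencils of shape $(a,c)$. By continuity, it suffices to approximate a pencil $P$ of that shape. Let $\Pi$ be the orthogonal projector onto the first of the two subspaces. Then $P'=\Pi P$ has shape $(a,0)$, and $P''=(I-\Pi)P$ has shape $(0,c)$. If $a=0$ or $c=0$, the corresponding part is zero and is ignored below.

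Let $i+2j\le2c$. Expand the rows of $P''$ in an orthonormal basis of a $c$-dimensional subspace containing its coefficient rows, and keep the $j$ largest components. The remainder has squared norm at most $(1-j/c)\|P''\|^2$, and its coefficient columns span a space of dimension at most $2(c-j)$. Projecting the remainder onto a suitable subspace of dimension at most $i$ of that space, we obtain an approximation of $P''$ of shape $(i,j)$ with squared error at most
$$\Big(1-\frac{i+2j}{2c}\Big)\|P''\|^2 .$$
In the same way, if $2i+j\le2a$, then $P'$ has an approximation of shape $(i,j)$ with squared error at most
$$\Big(1-\frac{2i+j}{2a}\Big)\|P'\|^2 .$$
The two errors have their columns in the ranges of $I-\Pi$ and $\Pi$, respectively, so they are orthogonal.

If $b\ge\kappa a$ and $c'\ge\kappa c$, use the shapes $(\min\{a,b\},0)$ for $P'$ and $(0,\min\{c,c'\})$ for $P''$.

Otherwise, suppose that $c'<\kappa c$. The case $b<\kappa a$ is symmetric. Put $x=2(\kappa c-c')>0$. The inequality $v'\ge\kappa v$ says that $b\ge\kappa a+x$. For $t$ uniformly distributed in $[0,1)$, let
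$$i=\lfloor\kappa a+t\rfloor,\qquad i'=\lceil x-t\rceil .$$
These are nonnegative integers with means $\kappa a$ and $x$, and they satisfy $i\le a$, $\ i'+2c'\le2c$ and $i+i'\le b$. Approximate $P'$ with shape $(i,0)$ and $P''$ with shape $(i',c')$. The sum has shape $(b,c')$, so it lies in $\mathcal X_{s,b}$, and its expected squared error is at most $(1-\kappa)\|P\|^2$. ∎

**Remark 5.2** (Comparison with higher degrees). Theorem 5.1 is false for $d=2$. The matrix in Example 4.4 with $A=\{0,2\}$ is $4\times4$ and lies in $\mathcal X_{2,2}$, which has counts $(4,4)$. The class $\mathcal X_{1,1}$ has counts $(2,2)$, so $\kappa=1/2$. But $\|P\|^2=2$ and $e_{1,1}(P)<1$.

By Theorem 2.4, a constant matrix of rank $r$ has an approximation of rank at most $s$ that captures a fraction $s/r$ of its squared norm. For a polynomial matrix, applying Theorem 2.4 to $S_1(P)$ guarantees only $s/(r(d+1))$. The next theorem removes the dependence on the degree.

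**Theorem 5.3.** *Let $s<r$ and $P\in\mathbb C[\lambda]^{m\times n}_{d,r}$.*

- *(i) There is $Q\in\mathbb C[\lambda]^{m\times n}_{d,s}$ such that $\|P-Q\|^2\le\big(1-\frac{s}{16r}\big)\|P\|^2$.*
- *(ii) Every class $\mathcal X_{s,b}$, with counts $(u',v')$, satisfies*
$$e_{s,b}(P)\ge\frac{\min\{u',v'\}}{16\,r(d+1)}\,\|P\|^2 .$$

*The number $16$ cannot be replaced by a number smaller than $1$ in (i). The same is true in (ii) when $m,n\ge r(d+1)$.*

*Proof.* Proof of item (i). We may assume that $\operatorname{rank}P=r$, since a smaller rank gives a stronger bound or allows $Q=P$. For $0\le t\le d$, put
$$\varphi_t=\binom{d-t+2}{2}\Big/\binom{d+2}{2}\ \ge\ (1-t/d)^2 .$$
Then $\varphi_t+\varphi_{d-t}\ge1/2$. The reversal $P\mapsto\lambda^dP(1/\lambda)$ preserves norms and ranks, so we may also assume that
$$\sum_t\varphi_t\|P_t\|_F^2\ge\tfrac14\|P\|^2.\tag{8}$$

By [7, Thm. 3.11(ii)], $P=LR$ with polynomial factors, where the $m\times r$ matrix $L$ is a minimal basis. In particular, $L(z)$ has full column rank for all $z$. Apply Theorem 2.5 to $L(z)^*L(z)$, and write
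$$\Theta=LM^{-1}=\sum_{\alpha\ge0}\Theta_\alpha\lambda^\alpha,\qquad G=MR=\sum_{\beta\ge0}G_\beta\lambda^\beta .$$
Then $P=\Theta G$. The matrix $\Theta$ is analytic on the closed unit disc and has orthonormal columns on the circle, so $\|G\|=\|P\|$. For $0\le k\le d$, define
$$F_k=\sum_{\alpha=0}^{k}\Big(1-\frac{\alpha}{k+1}\Big)\Theta_\alpha\lambda^\alpha,\qquad G^{(k)}=\sum_{\beta=0}^{d-k}G_\beta\lambda^\beta .$$
On the unit circle, $F_k$ is the convolution of $\Theta$ with a Fejér kernel, so its spectral norm there is at most $1$. For $\alpha+\beta\le d$ we have $\sum_{k=\alpha}^{d-\beta}(k+1-\alpha)=\binom{d-\alpha-\beta+2}{2}$. Therefore
$$\sum_{k=0}^d(k+1)\,F_k\,G^{(k)}=\binom{d+2}{2}\sum_{t=0}^d\varphi_tP_t\lambda^t.\tag{9}$$

Choose $k$ at random with probability $(k+1)/\binom{d+2}2$. Independently, let $D$ be a uniformly random $r\times r$ diagonal matrix with $s$ ones and $r-s$ zeros on its diagonal. The matrix $Z=F_kDG^{(k)}$ has degree at most $d$ and rank at most $s$. By (8), (9) and (2),
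$$\mathbb E\,\langle Z,P\rangle\ge\frac{s}{4r}\|P\|^2,\qquad\mathbb E\,\|Z\|^2\le\mathbb E\,\|DG\|^2=\frac sr\|P\|^2 .$$
Hence
$$\mathbb E\,\|P-Z/4\|^2\le\Big(1-\frac{s}{8r}+\frac{s}{16r}\Big)\|P\|^2,$$
and some value of $Q=Z/4$ proves (i).

Proof of item (ii). By (i) and Theorem 2.2, some class of rank $s$ captures at least $s\|P\|^2/(16r)$. Its counts are at most $s(d+1)$. Theorem 3.6(i) transfers this bound to $\mathcal X_{s,b}$ with a factor at least $\min\{u',v'\}/(s(d+1))$.

For the last assertions, take $P=I_r\oplus0$ in (i), and use (2) and Theorem 2.4. In (ii), use Theorem 3.6(ii) with $a=rd$ and with $a=0$. ∎

## 6. Conclusions

We have computed the distances between the generic factorization classes of [7]. For target classes of equal or larger rank, and for all classes of pencils, the distance is determined by the numbers of coefficient vectors in the two factors, provided that $n\ge u$ and $m\ge v$. The upper bounds hold for all sizes. They show that the number of classes needed for low rank approximation with a given additive accuracy is bounded independently of the degree and the rank. This guarantee concerns the global minima over the selected classes, and we make no claim about the convergence of local methods.

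Three questions remain open. The first is the true order of the distances when $r<n<2r$, where the lower bound of Theorem 3.8 is not available. The second is the best constant in Theorem 5.3, together with the distance from an individual class to a class of smaller rank when $d\ge2$. The third is the corresponding problem for real factors, whose answer is different by Remark 3.10.
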